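# DELEGATE-UCB REVISITED: REGRET-AUDIT BOUNDS WITHOUT A CONFIDENCE EVENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An organization that pays to check its AI's work must balance review costs against routing mistakes. Anonymous (2026) shows that DELEGATE-UCB, with $H$ humans, $d$ features and at most $B$ audits in $T$ rounds, has expected routing regret $\widetilde O(d\sqrt{HT}+dT/\sqrt B)$. Tuning $B$ gives $\widetilde O(T^{2/3})$ total regret. This note gives a short, self-contained proof for the same algorithm and parameters. Each round is charged the distance by which its confidence intervals miss the true utilities, and one Gaussian integral bounds the mean of that charge. The proof needs no confidence event, maximal inequality or stopping time, and it treats all routes in a single sum. The resulting bound is never larger than the original and does not require bounded base scores. A posterior-mean calculation also recovers the matching lower bound without relative entropy.

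## 1 INTRODUCTION

A team that shares its work with a machine receives two kinds of feedback. Human work is assessed routinely, while machine work is assessed only when someone pays for an audit. Anonymous (2026), called *the source* below, models this as a linear contextual bandit. Its algorithm, DELEGATE-UCB, routes optimistically and audits only when uncertainty about the machine reaches a threshold.

The source's main result is its budgeted regret bound (Theorem 3 there), which yields the $T^{2/3}$ rate (Corollary 2 there). The proof imports a time-uniform concentration theorem and works on the event that every interval is valid in every round. It bounds human routes, audited machine routes and unaudited machine routes separately, and then accounts for the failure event.

Much of this structure can be removed. Expected regret is a sum of single-round expectations, so the intervals never need to hold simultaneously. The three kinds of route also share the one property that matters: the chosen handler is either observed or has width below the threshold.

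**Contributions.** *A shorter proof of the main theorem.* Theorem 2 below implies the source's budgeted bound, including its explicit constants, for every admissible audit rule. Appendices A.1 and A.3 contain the whole proof, and no bandit or concentration result is assumed.

*Companion results.* One inequality gives both the no-audit and the limited-budget lower bounds. The known-margin, tolerance and high-probability guarantees follow in a few further lines.

### 1.1 RELATED WORK

**Costly and budgeted feedback.** The closest precursor of the source's upper bound is Efroni et al. (2021). They query a reward when the confidence width exceeds a budget-dependent threshold, and obtain $\widetilde O(d\sqrt T+dT/\sqrt B)$ regret for linear bandits. Tucker et al. (2023) prove an $\Omega(c^{1/3}T^{2/3})$ lower bound when observations cost $c$. Wei et al. (2026) study budgeted routing in which past rounds may be queried.

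**Confidence and potential tools.** The standard analysis of optimistic linear bandits is due to Dani et al. (2008) and Abbasi-Yadkori et al. (2011). Lemma 2 is their elliptical potential argument, with the source's constant. The integral in Lemma 1 is the method of mixtures (Robbins & Siegmund, 1970; de la Peña et al., 2009). The version used here absorbs the ridge bias into the mixture. It is the prior–posterior ratio of Waudby-Smith & Ramdas (2020), as applied to ridge regression by Kirschner et al. (2025); see also Flynn et al. (2023). Neither tool is new, and both are proved below.

**Analyses that allow intervals to fail.** Russo & Van Roy (2014) charge the expected excess over an upper confidence bound in their analysis of Bayesian regret. This note uses that device for fixed parameters and adaptive contexts. Ben Yahmed et al. (2026) analyze LinUCB with invalid confidence sets on curved action sets, although their proof still works on the usual confidence event.

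## 2 PROBLEM FORMULATION

The model is the source's, in notation that treats all handlers alike. Handler $0$ is the machine and handlers $1,\dots,H$ are humans, with $H\ge1$. In round $t\le T$ the learner sees a context $x_t\in\mathbb R^d$ and a base score $b_0(x_t)$. It then picks a handler $j_t$ and an audit decision $q_t\in\{0,1\}$. Mean utilities are

$$\mu_j(x)=k_j(x)+x^\top\theta_j^\star .$$

The offsets $k_0=b_0-c_0$ and $k_j=-c_j$ for $j\ge1$ are known, where $c_j$ is an assignment cost. The parameters $\theta_j^\star$ are unknown, and $\theta_0^\star$ is the source's residual $w^\star$.

Define observation indicators by $a_{0,t}=q_t$ and $a_{j,t}=\mathbf 1\{j_t=j\}$ for $j\ge1$. When $a_{j,t}=1$, the learner observes

$$y_{j,t}=x_t^\top\theta_j^\star+\eta_{j,t}.$$

For the machine, this is the audit score minus the base score. Let $\mathcal F_t$ be the history revealed through round $t$, and let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $(x_t,b_0(x_t),j_t,q_t)$. Contexts may depend on the past.

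**Assumption 1 (Regularity).** For all $j$ and $t$, $\|x_t\|_2\le1$, $\|\theta_j^\star\|_2\le S$, and $\mathbb E[e^{u\eta_{j,t}}\mid\mathcal G_t]\le e^{\sigma^2u^2/2}$ for every real $u$.

These conditions follow from the source's Assumptions 1 and 2.

**Benchmark and regret.** Write $g_t=\max_j\mu_j(x_t)-\mu_{j_t}(x_t)$ and $N_{\rm aud}=\sum_tq_t$. The routing regret is $\mathbb E\sum_tg_t$. At audit price $c_R>0$, the total regret is

$$\mathrm{Reg}(T)=\mathbb E\Big[\sum_{t=1}^Tg_t+c_RN_{\rm aud}\Big].$$

As in the source, $\widetilde O$ hides logarithms and treats $\sigma$, $S$ and the ridge parameter as constants.

## 3 THE COST OF IDENTIFICATION

The source's hard instances $\mathcal I_\pm(\Delta)$, for $0<\Delta\le S$, have $d=H=1$, $x_t=1$ and zero offsets. The human has utility $0$ and is observed without noise. The machine has utility $\pm\Delta$, and audits carry independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$.

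**Theorem 1 (Audit lower bound).** *Suppose a policy's expected audit count, averaged over $\mathcal I_+(\Delta)$ and $\mathcal I_-(\Delta)$, is $n$. Then its routing regret, averaged in the same way, is at least*

$$\frac{\Delta T}{2}\Big(1-\frac{\Delta\sqrt n}{\sigma}\Big).$$

Taking $n=0$ gives the source's no-audit bound $\Delta T/2$. Taking $n\le B$ and $\Delta=\Delta_B:=\min\{S,\sigma/(4\sqrt{B+1})\}$ gives its budget bound $3\Delta_BT/8$.

**Corollary 1 (Cost-sensitive lower bound).** *Every policy has total regret at least $\frac38\min\{ST,(2c_R\sigma^2)^{1/3}T^{2/3}\}$ on some instance of this family.*

Both statements are proved in Appendix A.2.

## 4 DELEGATE-UCB: A ROUND-BY-ROUND ANALYSIS

Fix $\lambda>0$, and set $\delta=(T+1)^{-2}$ and $\alpha=\delta/(H+1)$. For each handler, the algorithm maintains

$$V_{j,t}=\lambda I+\sum_{s<t}a_{j,s}x_sx_s^\top,\qquad \widehat\theta_{j,t}=V_{j,t}^{-1}\sum_{s<t}a_{j,s}x_sy_{j,s}.$$

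Write $\|x\|_A=\sqrt{x^\top Ax}$ and $D_{j,t}=\det(V_{j,t}/\lambda)$. The width and radius are

$$\nu_{j,t}=\|x_t\|_{V_{j,t}^{-1}},\qquad \beta_{j,t}=\sigma\sqrt{\log(D_{j,t}/\alpha^2)}+\sqrt\lambda S .$$

The interval $[L_{j,t},U_{j,t}]$ has center $k_j(x_t)+x_t^\top\widehat\theta_{j,t}$ and half-length $\beta_{j,t}\nu_{j,t}$.

DELEGATE-UCB picks $j_t\in\arg\max_jU_{j,t}$. Given a threshold $\tau>0$, it audits when $\nu_{0,t}\ge\tau$ and either $j_t=0$ or the machine's interval meets the chosen human's. The analysis uses only that this rule is *$\tau$-admissible* in the source's sense:

- $q_t=1$ implies $\nu_{0,t}\ge\tau$;
- $j_t=0$ and $q_t=0$ imply $\nu_{0,t}<\tau$.

### 4.1 THEORETICAL ANALYSIS

Let

$$\ell=\log\Big(1+\frac T{\lambda d}\Big),\qquad \Lambda=\Big(1+\frac1\lambda\Big)d\ell,\qquad \bar\beta=\sigma\sqrt{d\ell+2\log(1/\alpha)}+\sqrt\lambda S .$$

These are the source's $L_T$, $\Lambda_T$ and $\beta_T$. In particular, $\Lambda=\widetilde O(d)$ and $\bar\beta=\widetilde O(\sqrt d)$.

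**Theorem 2 (Budgeted regret).** *Under Assumption 1, let $B>0$ and $\tau=\sqrt{\Lambda/B}$. Optimistic routing with any $\tau$-admissible audit rule satisfies $N_{\rm aud}\le B$ and*

$$\mathrm{Reg}(T)\le2\bar\beta\sqrt{\Lambda T\Big(H+1+\frac TB\Big)}+c_RB+\frac{\sigma}{\sqrt\lambda\,T}. \tag{1}$$

*Hence $\mathrm{Reg}(T)\le\widetilde O\big(d\sqrt{HT}+dT/\sqrt B\big)+c_RB$.*

Let $w_t=\nu_{j_t,t}$ be the chosen handler's width. Define the *miss* $e_{j,t}$ as the distance from $\mu_j(x_t)$ to $[L_{j,t},U_{j,t}]$. The proof rests on two inequalities that hold in every round of every sample path:

$$g_t\le2\bar\beta w_t+\sum_{j=0}^He_{j,t},\qquad\quad w_t^2\le\tau^2+\sum_{j=0}^Ha_{j,t}\nu_{j,t}^2. \tag{2}$$

Each miss has mean at most $\sigma\alpha/\sqrt\lambda$ (Lemma 1), and each handler's observed squared widths sum to at most $\Lambda$ (Lemma 2). Summing over rounds with Cauchy–Schwarz gives (1).

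**Corollary 2 (Optimized budget).** *Let $\widetilde B=(\bar\beta^2\Lambda T^2/c_R^2)^{1/3}$. With the source's budget $B^\star=\min\{T,\max\{1,\lceil\widetilde B\rceil\}\}$,*

$$\mathrm{Reg}(T)\le2\bar\beta\sqrt{(H+2)\Lambda T}+3(c_R\bar\beta^2\Lambda)^{1/3}T^{2/3}+c_R+\frac\sigma{\sqrt\lambda\,T},$$

*which is $\widetilde O\big(d\sqrt{HT}+d^{2/3}c_R^{1/3}T^{2/3}+c_R\big)$.*

### 4.2 MARGINS AND TOLERANCE

For these refinements, assume as the source does that $|b_0(x_t)|\le B_0$ and that all costs lie in $[0,C_{\max}]$. Then $g_t\le M:=2(B_0+S+C_{\max})+c_R$.

**Theorem 3 (Precision-dependent regret).** *Let $\bar\beta>0$, $\zeta>0$ and $\tau=\zeta/(2\bar\beta)$, and write $\Gamma=\bar\beta^2\Lambda$.*

*(a) If the machine's gap is at least $\zeta$ whenever the machine is suboptimal, then*

$$\mathrm{Reg}(T)\le2\sqrt{H\Gamma T}+\frac{4\Gamma}\zeta+\frac{4c_R\Gamma}{\zeta^2}+\frac MT .$$

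*(b) With no gap condition,*

$$\mathbb E\Big[\sum_t[g_t-\zeta]_++c_RN_{\rm aud}\Big]\le\frac{(H+1)\Gamma}\zeta+\frac{4c_R\Gamma}{\zeta^2}+\frac MT .$$

These are the source's Theorems 4 and 5, with the same constants.

## 5 COMPARISON WITH EARLIER PROOFS

The source's proof is the only one I know of for this theorem. Table 1 compares the two arguments, counting the concentration theorem that the source cites.

*Table 1: Steps in the proof of the budgeted bound.*

| Step | Source proof | This proof |
|---|---|---|
| Time-uniform coverage | Stopping-time argument in the cited theorem | Not needed |
| Ridge bias | Bounded separately in the cited theorem | Initial value of the integral |
| Invalid intervals | Failure event and worst-case regret bound | Linearity of expectation |
| Summing widths | Three route classes; Cauchy–Schwarz within each human, across humans and over audits | One Cauchy–Schwarz inequality |
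| Audit count | Enters both routing loss and audit cost | Enters only audit cost |

The shortest alternative I can assemble from earlier work replaces the cited theorem by the likelihood-mixing bound of Kirschner et al. (2025). That removes the separate bias estimate. It still needs Ville's maximal inequality and leaves the last three rows unchanged.

Nothing is lost in the constants. The source's proof gives

$$2\bar\beta\sqrt\Lambda\,(p+r)+c_RB+M/T,\qquad p=\sqrt{HT},\quad r=\sqrt B+T/\sqrt B .$$

Since $p,r\ge1$, we have $T(H+1+T/B)\le p^2+r^2\le(p+r-\frac12)^2$. The first term of (1) is therefore smaller by at least $\bar\beta\sqrt\Lambda$. Now $\bar\beta\ge\sigma$, and Lemma 2 applied to one unit context gives $\Lambda\ge1/\lambda$. The saving thus covers the last term of (1), so the source's bound holds even with $M/T$ deleted.

## 6 CONCLUSION

The main guarantee for DELEGATE-UCB follows from the two inequalities in (2), a Gaussian integral and a determinant identity. The last two ingredients are classical, and they correspond directly to the algorithm's radius and threshold. The simplification comes from charging interval misses round by round and treating human and machine feedback alike.

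## AI USE STATEMENT

This note was written by an AI model. The proofs are given in full and have not been checked by a proof assistant.

## A PROOFS OF THE GUARANTEES

Appendix A.1 proves the two tools, A.2 the lower bounds, A.3 the main theorem and A.4 the refinements. The main theorem uses only A.1.

### A.1 MISS AND POTENTIAL TOOLS

Both lemmas concern one handler, so the index $j$ is dropped. Since $V_t\succeq\lambda I$, we always have $\nu_t^2\le1/\lambda$.

**Lemma 1 (Expected miss).** *For each $t\le T$, $\mathbb E\,e_t\le\sigma\alpha/\sqrt\lambda$.*

*Proof.* Put

$$m_t=V_t(\widehat\theta_t-\theta^\star)=-\lambda\theta^\star+\sum_{s<t}a_sx_s\eta_s,\qquad\rho_t=\|m_t\|_{V_t^{-1}}.$$

The center of the interval is off by $|x_t^\top V_t^{-1}m_t|\le\nu_t\rho_t$, so $e_t\le[\rho_t-\beta_t]_+/\sqrt\lambda$. If $\sigma=0$, the noise vanishes and $\rho_t\le\sqrt\lambda S=\beta_t$, which proves the claim.

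For $\sigma>0$ and fixed $z\in\mathbb R^d$, let

$$F_t(z)=\exp\big(z^\top m_t/\sigma-\tfrac12z^\top V_tz\big).$$

Then $F_{t+1}(z)=F_t(z)\,e^{u\eta_t/\sigma-u^2/2}$ with $u=a_tz^\top x_t$. Both $F_t(z)$ and $u$ are $\mathcal G_t$-measurable, so Assumption 1 and induction give $\mathbb EF_t(z)\le F_1(z)$.

Integrate this inequality over $z$. Completing the square gives

$$\int_{\mathbb R^d}F_t(z)\,dz=(2\pi/\lambda)^{d/2}D_t^{-1/2}e^{\rho_t^2/(2\sigma^2)}.$$

Since $D_1=1$ and $\rho_1^2\le\lambda S^2$, Tonelli's theorem yields $\mathbb E\big[D_t^{-1/2}e^{\rho_t^2/(2\sigma^2)}\big]\le e^{\lambda S^2/(2\sigma^2)}$. The radius satisfies $\beta_t^2\ge\sigma^2\log(D_t/\alpha^2)+\lambda S^2$, so

$$\mathbb E\exp\Big(\frac{\rho_t^2-\beta_t^2}{2\sigma^2}\Big)\le\alpha. \tag{3}$$

Whenever $v=(\rho_t-\beta_t)/\sigma$ is positive, $v\le e^{v^2/2}\le e^{(\rho_t^2-\beta_t^2)/(2\sigma^2)}$. Hence $\mathbb E[\rho_t-\beta_t]_+\le\sigma\alpha$. □

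**Lemma 2 (Potential).** *On every path, $\beta_t\le\bar\beta$ for $t\le T$, and $\sum_{t\le T}a_t\nu_t^2\le\Lambda$.*

*Proof.* For $t\le T+1$, the eigenvalues of $V_t/\lambda$ have mean at most $1+T/(\lambda d)$. The AM–GM inequality gives $\log D_t\le d\ell$, and so $\beta_t\le\bar\beta$.

The rank-one update gives $D_{t+1}=(1+a_t\nu_t^2)D_t$. Using $u\le(1+u)\log(1+u)$ at $u=a_t\nu_t^2\le1/\lambda$,

$$\sum_{t\le T}a_t\nu_t^2\le\Big(1+\frac1\lambda\Big)\sum_{t\le T}\log\frac{D_{t+1}}{D_t}\le\Lambda .\qquad\square$$

### A.2 IDENTIFICATION LOWER BOUNDS

#### A.2.1 Proof of Theorem 1

The argument uses the classical likelihood-ratio calculation of sequential testing (Wald, 1947). Draw a uniform sign $s$, run the policy on $\mathcal I_s(\Delta)$, and set $Y=(\Delta/\sigma^2)\sum_tq_ty_{0,t}$.

Given the past, the policy's action probabilities do not depend on $s$. An audit with outcome $y$ multiplies the odds of $s=+1$ by $e^{2\Delta y/\sigma^2}$. The final odds are thus $e^{2Y}$, so $\mathbb E[s\mid\mathcal F_T]=\tanh Y$. Consequently,

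$$\mathbb E\tanh^2Y\le\mathbb E[Y\tanh Y]=\mathbb E[sY]=\Delta^2n/\sigma^2 .$$

The last step holds because $sy_{0,t}=\Delta+s\eta_{0,t}$, where $\eta_{0,t}$ is centered and independent of $(s,q_t)$.

Let $\chi_t=1$ on machine routes and $\chi_t=-1$ on human routes. Then $g_t=\frac\Delta2(1-s\chi_t)$, and Cauchy–Schwarz gives

$$\mathbb E[s\chi_t]=\mathbb E[\chi_t\tanh Y]\le\Delta\sqrt n/\sigma .$$

Summing over $t$ proves the theorem. □

#### A.2.2 Proof of Corollary 1

Take $\Delta=\min\{S,(2c_R\sigma^2/T)^{1/3}\}$. By Theorem 1 and minimization over $\sqrt n$, the average total regret on the pair is at least

$$\frac{\Delta T}2-\frac{\Delta^2T}{2\sigma}\sqrt n+c_Rn\ \ge\ \frac{\Delta T}2-\frac{\Delta^4T^2}{16c_R\sigma^2}\ \ge\ \frac38\Delta T.\qquad\square$$

The source's variational form of this corollary follows by its own argument. If $B$ is the supremum of the policy's expected audit count over the family, then its worst-case total regret is at least $\max\{3\Delta_BT/8,\ c_RB\}$.

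### A.3 AUDIT COUNT AND GAP-FREE UPPER BOUNDS

#### A.3.1 Proof of Theorem 2

Every audit has $\nu_{0,t}\ge\tau$. Lemma 2 therefore gives $\tau^2N_{\rm aud}\le\Lambda$, that is, $N_{\rm aud}\le B$.

For any handler $i\ne j_t$, optimistic routing gives

$$\mu_i(x_t)-e_{i,t}\le U_{i,t}\le U_{j_t,t}\le L_{j_t,t}+2\bar\beta w_t\le\mu_{j_t}(x_t)+e_{j_t,t}+2\bar\beta w_t .$$

This proves the first inequality in (2). For the second, either $a_{j_t,t}=1$ and $w_t^2$ appears in the sum, or the round is an unaudited machine route and $w_t<\tau$.

Summing the second inequality with Lemma 2 gives $\sum_tw_t^2\le T\tau^2+(H+1)\Lambda$. Summing the first with Cauchy–Schwarz, and substituting $\tau^2=\Lambda/B$, gives

$$\sum_tg_t\le2\bar\beta\sqrt{\Lambda T(H+1+T/B)}+\sum_{t,j}e_{j,t}. \tag{4}$$

By Lemma 1, the last sum has mean at most $T(H+1)\alpha\sigma/\sqrt\lambda\le\sigma/(\sqrt\lambda\,T)$. Adding $c_RN_{\rm aud}\le c_RB$ proves (1). □

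#### A.3.2 Proof of Corollary 2

We have $\min\{T,\widetilde B\}\le B^\star\le\widetilde B+1$ and $\bar\beta^2\Lambda T^2=c_R^2\widetilde B^3$. Hence

$$\bar\beta^2\Lambda T^2/B^\star\le\bar\beta^2\Lambda T+c_R^2\widetilde B^2.$$

The first term of (1) is thus at most $2\bar\beta\sqrt{(H+2)\Lambda T}+2c_R\widetilde B$, and the second is at most $c_R\widetilde B+c_R$. Finally, $c_R\widetilde B=(c_R\bar\beta^2\Lambda)^{1/3}T^{2/3}$. □

### A.4 REFINEMENTS

#### A.4.1 Proof of Theorem 3

A positive miss requires $\rho_t>\beta_t$. By (3) and Markov's inequality, $\mathbb P(e_{j,t}>0)\le\alpha$; when $\sigma=0$ this probability is zero. Rounds containing a positive miss therefore contribute at most $MT\delta\le M/T$ to either expected routing loss. Lemma 2 bounds the audit cost by $c_R\Lambda/\tau^2=4c_R\Gamma/\zeta^2$.

In all other rounds $g_t\le2\bar\beta w_t$, and the remaining scalar estimates are the source's. An unaudited machine route has $g_t<\zeta$, so it contributes nothing in either part.

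For (a), an audited machine route has $g_t\le g_t^2/\zeta\le4\bar\beta^2w_t^2/\zeta$, and these terms total at most $4\Gamma/\zeta$. The squared widths on human routes total at most $H\Lambda$, so those routes cost at most $2\sqrt{H\Gamma T}$.

For (b), use $[2\bar\beta w_t-\zeta]_+\le\bar\beta^2w_t^2/\zeta$. Over rounds in which the chosen handler is observed, the squared widths total at most $(H+1)\Lambda$. □

**Remark 1 (High probability).** Let the algorithm use any $\delta\in(0,1)$. For the analysis only, freeze a handler's regression at the first round with $\rho_t>\beta_t$. The modified indicators remain $\mathcal G_t$-measurable, so (3) holds for the frozen regression at round $T$. Markov's inequality shows that freezing occurs with probability at most $\alpha$ (and it never occurs if $\sigma=0$). With probability at least $1-\delta$, all misses in (4) therefore vanish. This implies the deterministic envelope in the source's Theorem 6.

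**Remark 2 (Certified skips).** A machine route with $L_{0,t}\ge\max_{j\ge1}U_{j,t}$ satisfies $g_t\le\sum_je_{j,t}$. On such a round (2) holds with $w_t$ replaced by $0$, whether or not an audit is bought. The upper bounds thus also cover the larger class of rules in the source's Lemma 1, including symmetric overlap.
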